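\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\OL}{\mathcal{L}}
\newcommand{\Gl}{\mathcal{G}_{\ell}}
\newcommand{\us}{\underline{s}}

\title{A Short Proof of the Error Bounds for Invariant Statistics\\
of Learned Ergodic It\^o Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the bounds of Zhang, Harlim and Li on the one-point and
two-point invariant statistics of an ergodic It\^o diffusion whose coefficients
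are learned to accuracy $\epsilon$. We derive both from a single estimate,
proved by Gronwall's inequality, a truncation and a telescoping sum. The error
bounds then require neither ergodicity of the numerical scheme nor linear
response theory. We also show that one of the original one-point inequalities
is false for general degenerate noise. We prove it under a local decay
condition, which holds automatically for nondegenerate noise, for Langevin
dynamics, and under the original two-point hypotheses. For centered two-point
statistics we remove the second-order remainder, but we restrict the growth of
the weights that define the observables.
\end{abstract}

\section{Introduction}

A stochastic differential equation (SDE) fitted to data is often judged by its
long-time averages and correlations. One would like an error of size $\epsilon$
in the coefficients to cause an error of the same size in these statistics. A
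comparison of trajectories does not show this, because its constants grow
exponentially in time.

Zhang, Harlim and Li \cite[Propositions 3.1 and 3.2]{ZHL} state such bounds for
Lipschitz drifts and additive, possibly degenerate, noise. Their argument
combines a perturbation theorem for Markov chains \cite{RS}, the ergodic theory
of the Euler--Maruyama (EM) scheme \cite{MSH,SS}, and a linear response theorem
\cite{HM}. Related bounds, uniform in time, are known under global Wasserstein
ergodicity \cite{RS}, decay of the derivatives of the semigroup \cite{CDO}, or
a contraction property \cite{SchS}. Recently, Birrell \cite{Bi} obtained linear
bounds for invertible diffusion matrices under a logarithmic Sobolev
inequality. None of these hypotheses is among those of
\cite[Proposition 3.1]{ZHL}.

Our goal is to replace the three theories by one estimate,
Proposition~\ref{prop:key}. We regard the discretized learned model as a single
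perturbation of the true SDE, so nothing has to be known about the ergodicity
of the scheme. We also allow observables of Gaussian growth, so the same
estimate controls both terms of the two-point error. The outcome compares with
\cite{ZHL} as follows.
\begin{enumerate}[i.]
\item The one-point bound for the EM scheme is proved under the original
hypotheses.
\item The one-point bound for the learned SDE is \emph{false} in the generality
stated in \cite{ZHL} (Proposition~\ref{prop:counter}). We prove it under
Assumption~\ref{as:decay}. This follows from the original hypotheses for
nondegenerate noise and for Langevin dynamics. For any noise, it follows from
the hypotheses of the original two-point result.
\item Both two-point bounds are proved for weights of at most Gaussian growth
with a small exponent, the kind exhibited in \cite[Example 3.1]{ZHL}. For
arbitrary weights our result is partial. Remark~\ref{rem:scope} states this
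limitation, and one exception concerning the remainder term.
\end{enumerate}

Several ideas are borrowed. The telescoping sum is standard; see
\cite[Theorem 3.1]{RS} and \cite{CDO,SchS}. The balance between a finite-time
error and mixing is from \cite{SS,MSH}. Gaussian weights are used to absorb the
expansion of a flow in \cite{HMat,HM}. The splitting of the two-point error is
that of \cite{ZHL}. We know of no earlier source for Lemma~\ref{lem:decay} or
for the counterexample.

Section~\ref{sec:review} recalls the hypotheses and the ergodic theorem for the
true SDE. Section~\ref{sec:main} derives the error bounds.
Section~\ref{sec:cond} examines the decay condition, and Section~\ref{sec:sum}
gives a summary. Two proofs are placed in the appendices.

\section{Existing theory on ergodic It\^o diffusions}\label{sec:review}

In this section we recall the conditions for ergodicity
(Section~\ref{sec:erg}) and the further conditions that \cite{ZHL} imposes for
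two-point statistics (Section~\ref{sec:resp}). We write $\|\cdot\|$ for the
Euclidean norm and its operator norm, and $\mu(f)=\int f\td\mu$. For locally
Lipschitz $f$ we set
$|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/\|y-x\|$. Positive constants $C,c$
may change from line to line. They do not depend on time, the initial point,
the observable, the learning error or the EM step.

\subsection{Geometric ergodicity}\label{sec:erg}

Let $W$ be a standard Brownian motion in $\R^m$. The true dynamics in $\R^d$ is
\begin{equation}\label{eq:X}
X_t=x+\int_0^t b(X_s)\td s+\sigma W_t ,
\end{equation}
with generator $\OL$ and semigroup $P_tf(x)=\E^x[f(X_t)]$. The following
conditions are contained in \cite[Assumptions 2.1--2.4]{ZHL}, with the set $S$
of \cite[Theorem 2.1]{ZHL}.

\begin{assu}\label{as:erg}
\begin{enumerate}[i.]
\item The drift $b$ is $L$-Lipschitz, and $\sigma\in\R^{d\times m}$ has rank $m$.
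\item For some $\ell\ge1$ and $a_1,d_1>0$, a $C^2$ function $V\ge1$ comparable
to $(1+\|x\|^2)^\ell$ satisfies $\OL V\le-a_1V+d_1$.
\item For some $\delta_*>0$ and $\zeta\in(e^{-a_1\delta_*/2},1)$, the set
$S=\{V\le 2d_1/[a_1(\zeta-e^{-a_1\delta_*})]\}$ has two properties. It has an
interior point each of whose neighborhoods is reached, at some common time,
with positive probability from all points of $S$. For every $t>0$, the
transition kernel restricted to $S$ has a density that is continuous on
$S\times S$.
\end{enumerate}
\end{assu}

Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
P_tV\le e^{-a_1t}V+d_1/a_1 .
\end{equation}

\begin{theo}[{\cite[Theorem 2.5]{MSH}}]\label{th:erg}
Under Assumption~\ref{as:erg} there is a unique invariant probability measure
$\pi$, and $|P_tf-\pi(f)|\le Ce^{-ct}V$ for all $t\ge0$ and all measurable $f$
with $|f|\le V$.
\end{theo}

The cited statement concerns multiples of $\delta_*$, and \eqref{eq:dynkin}
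extends it to all times. As in \cite{ZHL}, $\Gl$ is the class of functions with
$|f|\le V$ and
\[
|f(x)-f(y)|\le C_\ell\big(1+\|x\|^{2\ell-1}+\|y\|^{2\ell-1}\big)\|x-y\| ,
\]
where $C_\ell$ is a fixed large constant.

\subsection{The linear response hypotheses}\label{sec:resp}

For positive continuous weights $G,H,U$, let $C^1_{G,H}$ and $C_U$ be the
completions of $C_c^\infty(\R^d)$ in the norms
\[
\|f\|_{1;G,H}=\sup\Big(\frac{|f|}{G}+\frac{|\nabla f|}{H}\Big),\qquad
\|f\|_U=\sup\frac{|f|}{U}.
\]
Fix a sampling time $\delta>0$. Let $P^\epsilon_t$ be the semigroup of the
learned SDE introduced below, and let $\pi^\epsilon$ be an invariant
probability measure of $P_\delta^\epsilon$, with $\pi^0=\pi$. The two-point
result of \cite{ZHL} assumes the following.

\begin{assu}\label{as:resp}
There are continuous weights $U\ge G\ge V$ and $H\ge1$, with $\pi(G)<\infty$,
such that:
\begin{enumerate}[i.]
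\item $P_\delta$ acts on $C^1_{G,H}$, and
$\|P_\delta f-\pi(f)\|_{1;G,H}\le\lambda\|f-\pi(f)\|_{1;G,H}$ for some
$\lambda\in(0,1)$.
\item There is a bounded operator $\partial P:C^1_{G,H}\to C_U$ such that
$\epsilon^{-1}(P^\epsilon_\delta-P_\delta)f\to\partial Pf$ in $C_U$ for each
$f\in C^1_{G,H}$. Moreover, $\sup_{\epsilon\ge0}\pi^\epsilon(U)<\infty$.
\end{enumerate}
\end{assu}

We use part (ii) only to identify a derivative.

\section{Error bounds of the invariant statistics}\label{sec:main}

We first compare the learned and true dynamics uniformly in time
(Section~\ref{sec:learn}). We then apply the comparison to one-point statistics
(Section~\ref{sec:one}) and two-point statistics (Section~\ref{sec:two}).
Assumptions~\ref{as:erg} and~\ref{as:learn} are in force throughout this
section.

\subsection{The learned dynamics}\label{sec:learn}

\begin{assu}[{\cite[Assumption 3.1]{ZHL}}]\label{as:learn}
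The learned drifts $b_\epsilon$ are uniformly Lipschitz,
$\sigma_\epsilon\in\R^{d\times m}$, and
\[
\|b_\epsilon(x)-b(x)\|\le C\epsilon(1+\|x\|),\qquad
\|\sigma_\epsilon\sigma_\epsilon^\top-\sigma\sigma^\top\|=\epsilon .
\]
\end{assu}

For $h\in(0,1]$ put $\us=h\lfloor s/h\rfloor$, and for $h=0$ put $\us=s$. Define
\begin{equation}\label{eq:Y}
Y_t=x+\int_0^t b_\epsilon(Y_{\us})\td s+\sigma_\epsilon W_t,\qquad
Q_tf(x)=\E^x[f(Y_t)],\qquad \kappa=\epsilon+\sqrt h .
\end{equation}
For $h=0$ this is the learned SDE, so $Q_t=P^\epsilon_t$. For $h>0$ it is the EM
scheme of that SDE. Call a time \emph{admissible} if it is a multiple of $h$,
all times being admissible when $h=0$. On admissible times $Q_t$ is a
semigroup. We always take $\kappa$ sufficiently small. The case $\kappa=0$ is
$X$ itself.

Multiplying $\sigma_\epsilon$ on the right by an orthogonal matrix does not
change $Q_t$. Recall also that
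$\|\xi\|_{\psi_2}=\inf\{r>0:\E e^{\xi^2/r^2}\le2\}$ is a norm.

\begin{lem}\label{lem:path}
After a suitable such multiplication, for every admissible $t$ there is a
random variable $\xi\ge0$, not depending on $x$, with $\|\xi\|_{\psi_2}\le C$ and
\[
\|Y_t-X_t\|\le C\kappa e^{Ct}(\|x\|+\xi),\qquad
\|Y_t\|\le Ce^{-ct}\|x\|+\xi .
\]
\end{lem}

Appendix~\ref{app:path} derives this from Gronwall's inequality. Now let
\[
w(x)=e^{\eta\|x\|^2},\qquad [f]=\sup\frac{|\nabla f|}{w}.
\]
Squaring and exponentiating the second bound of the lemma gives constants
$K\ge1$ and $c_0,\eta_0>0$, independent of $\eta$, such that
\begin{equation}\label{eq:mom}
Q_t(w^p),\ P_t(w^p)\ \le\ 2\,w^{pKe^{-c_0t}}
\qquad\text{whenever }0<p\eta\le\eta_0 .
\end{equation}
Only finitely many powers $p$ occur below, and none depends on $\eta$. We fix
$\eta>0$ small enough for all of them. If a probability measure $\mu$ is
invariant under $Q_\tau$ for some admissible $\tau>0$, then
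\begin{equation}\label{eq:inv}
\mu(w^p)\le2 .
\end{equation}
To see this, bound $\mu(w^p\wedge r)=\mu(Q_{n\tau}(w^p\wedge r))$ by
\eqref{eq:mom}, let $n\to\infty$, and then let $r\to\infty$.

Solutions of \eqref{eq:X} from $x$ and $y$ stay within $e^{Lt}\|x-y\|$ of each
other. Hence, if $|\nabla f|\le Cw^p$,
\begin{equation}\label{eq:slope}
|\nabla P_tf|\le e^{Lt}P_t|\nabla f|
\end{equation}
by the reverse Fatou lemma, with Lemma~\ref{lem:path} supplying the domination.

A linear error bound needs the dependence on the initial point to decay. We ask
for this only locally in space, and only for Lipschitz observables.
Lemma~\ref{lem:gap} and Proposition~\ref{prop:kalman} verify the condition.

\begin{assu}\label{as:decay}
There are $\gamma>0$ and a locally bounded function $\Gamma$ such that
$|\nabla P_tg|\le e^{-\gamma t}\Gamma$ for all $t\ge0$ and all $1$-Lipschitz $g$.
\end{assu}

\begin{lem}\label{lem:decay}
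Under Assumption~\ref{as:decay}, $|\nabla P_tf|\le C[f]\,e^{-\gamma t/2}w^K$
for all $t\ge0$.
\end{lem}

\begin{proof}
Let $[f]=1$. Let $g$ be $f$ composed with the nearest-point projection onto the
ball $\{w\le e^{\gamma t/2}\}$. Then $g$ is $e^{\gamma t/2}$-Lipschitz and,
with $q=1+2L/\gamma$,
\[
|\nabla(f-g)|\le2w\,\mathbf 1_{\{w\ge e^{\gamma t/2}\}}
\le 2e^{-Lt-\gamma t/2}w^{q+1}.
\]
Apply Assumption~\ref{as:decay} to $g$, and \eqref{eq:slope} and \eqref{eq:mom}
to $f-g$. This gives
\[
|\nabla P_tf|\le e^{-\gamma t/2}\big(\Gamma+4w^{K(q+1)}\big),
\]
which proves the claim on any fixed ball.

Choose $T$ with $Ke^{-c_0T}\le1/2$, and then a ball outside which
\[
e^{LT}P_T(w^K)\le2e^{LT}w^{K/2}\le e^{-\gamma T/2}w^K .
\]
For a large enough constant, the claim holds on this ball at all times. By
\eqref{eq:slope} and \eqref{eq:mom} it also holds everywhere for $t\le T$. If
it holds everywhere at time $t$, then
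$|\nabla P_{t+T}f|\le e^{LT}P_T|\nabla P_tf|$ and the last display give it
outside the ball at time $t+T$, with the same constant. Induction finishes the
proof.
\end{proof}

\begin{prop}\label{prop:key}
Under Assumption~\ref{as:decay}, with $N=K(K^2+1)$,
\begin{equation}\label{eq:key}
|Q_tf-P_tf|\le C\kappa[f]\,w^N\qquad\text{for all admissible }t .
\end{equation}
Consequently, every invariant measure $\mu$ as in \eqref{eq:inv} satisfies
\begin{equation}\label{eq:keyinv}
|\mu(f)-\pi(f)|\le C\kappa[f].
\end{equation}
\end{prop}

\begin{proof}
If $|\nabla g|\le w^K$ and $\tau\le2$ is admissible, then Lemma~\ref{lem:path},
\eqref{eq:mom} and the Cauchy--Schwarz inequality give
\[
|Q_\tau g-P_\tau g|(x)\le
\E^x\big[\|Y_\tau-X_\tau\|\,(w^K(Y_\tau)+w^K(X_\tau))\big]
\le C\kappa\,w^{K^2+1}(x).
\]
Take admissible times $0=t_0<\dots<t_k=t$ whose increments $\tau_j$ are at most
$2$ and, except possibly the first, at least $1$. Then
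\[
Q_tf-P_tf=\sum_{j=1}^kQ_{t_{j-1}}(Q_{\tau_j}-P_{\tau_j})P_{t-t_j}f .
\]
By Lemma~\ref{lem:decay} and \eqref{eq:mom}, the $j$th term is at most
$C\kappa[f]e^{-\gamma(k-j)/2}w^N$ in absolute value. Summing proves
\eqref{eq:key}. Finally, at the times that leave $\mu$ invariant,
\[
\mu(f)-\pi(f)=\mu(Q_tf-P_tf)+(\mu-\pi)\big(P_tf-P_tf(0)\big).
\]
The first term is at most $C\kappa[f]$ in absolute value by \eqref{eq:inv}. The
second tends to zero by Lemma~\ref{lem:decay} and \eqref{eq:inv}.
\end{proof}

\subsection{One-point statistics}\label{sec:one}

\begin{prop}\label{prop:one}
There is $\theta\in(0,1)$ such that, for all $x$ and all admissible $t$,
\begin{equation}\label{eq:one}
\sup_{f\in\Gl}|Q_tf(x)-\pi(f)|\le C\big(e^{-ct}V(x)+\kappa^\theta\big).
\end{equation}
Under Assumption~\ref{as:decay} this holds with $\theta=1$.
\end{prop}

\begin{proof}
Fix $f\in\Gl$ and put $e_t=|Q_tf-\pi(f)|$, so that $e_{s+t}\le Q_se_t$.
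Lemma~\ref{lem:path} gives $Q_tV\le C(e^{-ct}V+1)$. We first show that
\begin{equation}\label{eq:rough}
e_t\le C(e^{-ct}+\kappa^\theta)\,w^N .
\end{equation}
Under Assumption~\ref{as:decay} this follows, with $\theta=1$, from
\eqref{eq:key} and Theorem~\ref{th:erg}. In general, Lemma~\ref{lem:path} and
Theorem~\ref{th:erg} give $e_s\le C(\kappa e^{C_1s}+e^{-cs})V$ for some $C_1$.
Applying $Q_{t-s}$ gives a bound of the same form for $e_t$, for any admissible
$s\le t$. The largest admissible $s\le\min\{t,\log(1/\kappa)/(2C_1)\}$ yields
\eqref{eq:rough}.

To remove the weight, let $s$ be the largest admissible time not exceeding
$t/2$. If $\|x\|^2\le e^{c_0s}$, then $Q_s(w^N)(x)\le C$ by \eqref{eq:mom}, so
$e_t(x)\le Q_se_{t-s}(x)\le C(e^{-ct}+\kappa^\theta)$. Otherwise
$1\le Ce^{-c_0s}V(x)$, so $e_t(x)\le Q_tV(x)+\pi(V)\le Ce^{-ct}V(x)$.
\end{proof}

The two inequalities of \cite[Proposition 3.1]{ZHL} follow. As in
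\cite[Proposition 2.2]{ZHL}, the EM step is assumed small.

\begin{coro}\label{cor:one}
Let $\rho=e^{-c\delta}$ and $r_n=\rho^n+\frac{1-\rho^n}{1-\rho}\epsilon$. For
the EM scheme with $h=\delta$, there is $\nu\in(0,1/2)$ such that
\[
\sup_{f\in\Gl}|Q_{n\delta}f(x)-\pi(f)|\le C\big(r_nV(x)+\delta^\nu\pi(V)\big),
\qquad n\ge0 .
\]
Under Assumption~\ref{as:decay}, for any $\delta>0$,
\begin{equation}\label{eq:Z1}
\sup_{f\in\Gl}|P^\epsilon_{n\delta}f(x)-\pi(f)|\le Cr_nV(x),\qquad n\ge0 .
\end{equation}
\end{coro}

\begin{proof}
We have $r_n\ge\rho^n$, and $r_n$ is a convex combination of $1$ and
$\epsilon/(1-\rho)$. In particular $r_n\ge\epsilon$, so \eqref{eq:one} gives
\eqref{eq:Z1}. For the scheme with $\epsilon\le\sqrt\delta$, use \eqref{eq:one}
and $\nu=\theta/2$. If $\epsilon>\sqrt\delta$, then $r_n\ge\min\{1,1/c\}$,
while the left side is at most $CV(x)$.
\end{proof}

\subsection{Two-point statistics}\label{sec:two}

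Let $h=0$. For observables $A$ and $B$, the true and learned two-point
statistics are
\[
k_n=\pi(f_n),\quad\text{where } f_n=B\,P_{n\delta}A,
\qquad\text{and}\qquad k_n^\epsilon=\pi^\epsilon(B\,P^\epsilon_{n\delta}A).
\]
Here the decay condition is not an additional hypothesis.

\begin{lem}\label{lem:gap}
Assumption~\ref{as:resp}(i) implies Assumption~\ref{as:decay}.
\end{lem}

\begin{proof}
Let $g\in C_c^\infty$ be $1$-Lipschitz with $|g(x)|\le1+\|x\|$. Since $G\ge V$
and $H\ge1$, we have $\|g-\pi(g)\|_{1;G,H}\le C$, and so
$|\nabla P_{n\delta}g|\le C\lambda^nH$. Every $1$-Lipschitz function vanishing
at $0$ is a pointwise limit of such functions: clip it at $\pm(j-\|x\|)_+$ and
mollify. The bound, integrated along segments, passes to the limit. For
intermediate times write $P_{n\delta+s}g=P_{n\delta}(P_sg)$, where $P_sg$ is
$e^{L\delta}$-Lipschitz for $s\le\delta$.
\end{proof}

\begin{prop}\label{prop:two}
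Let Assumption~\ref{as:resp}(i) hold, $A\in\Gl$ and
$B\in L^2(\pi)\cap L^2(\pi^\epsilon)$. Then, with $C$ independent of
$\epsilon,n,A,B$,
\begin{equation}\label{eq:two}
|k_n^\epsilon-k_n|\le C\pi^\epsilon(B^2)^{1/2}\epsilon
+|\pi^\epsilon(f_n)-\pi(f_n)| .
\end{equation}
The last term is controlled as follows.
\begin{enumerate}[i.]
\item Suppose that $A\in C^1_{V,VH/G}$, $B\in C^1_{G/V,H/V}$ and
\begin{equation}\label{eq:growth}
GH/V\le Ce^{\eta\|x\|^2/2}.
\end{equation}
Then
\[
|\pi^\epsilon(f_n)-\pi(f_n)|\le C\|B\|_{1;G/V,H/V}
\big(\lambda^n\|A-\pi(A)\|_{1;V,VH/G}+|\pi(A)|\big)\epsilon .
\]
\item Suppose that Assumption~\ref{as:resp}(ii) holds. For arbitrary weights
and every $f\in C^1_{G,H}$,
\begin{equation}\label{eq:D}
\pi^\epsilon(f)-\pi(f)=\epsilon D(f)+o(\epsilon),\qquad
D(f)=\pi\big(\partial P\,(I-P_\delta)^{-1}(f-\pi(f))\big),
\end{equation}
and $|D(f)|\le C(1-\lambda)^{-1}\|f\|_{1;G,H}$. Under the hypotheses of (i),
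the expansion holds for $f=f_n$, with $D$ extended by continuity in the
seminorm $[\,\cdot\,]$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:two}. Together, \eqref{eq:two} and
\eqref{eq:D} give the first bound of \cite[Proposition 3.2]{ZHL},
\begin{equation}\label{eq:Z3}
|k_n^\epsilon-k_n|\le C\pi^\epsilon(B^2)^{1/2}\epsilon
+|D(f_n)|\epsilon+o(\epsilon).
\end{equation}
There $B$ is continuous and the remainder is written $O(\epsilon^2)$. Since
$\pi^\epsilon\to\pi$ weakly by \eqref{eq:keyinv}, we have
$\liminf\pi^\epsilon(B^2)\ge\pi(B^2)$. So if $\pi(B^2)>0$, replacing $C$ by
$C+1$ removes the remainder for $\epsilon$ small enough, depending on $A,B,n$.
When $\pi(A)=0$, \eqref{eq:two} and part (i) give the second bound of
\cite[Proposition 3.2]{ZHL} in the stronger form
\[
|k_n^\epsilon-k_n|\le C\big(\pi^\epsilon(B^2)^{1/2}
+\lambda^n\|A\|_{1;V,VH/G}\|B\|_{1;G/V,H/V}\big)\epsilon .
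\]

\begin{remark}\label{rem:scope}
We fall short of the printed two-point statement in two respects. First, if
$\pi(B^2)=0$, so that every $k_n$ vanishes, we prove \eqref{eq:Z3} only with
remainder $o(\epsilon)$. This is also all that the differentiability used in
\cite{ZHL} provides. Second, for weights violating \eqref{eq:growth}, we prove
\eqref{eq:Z3} only when $f_n\in C^1_{G,H}$, the space on which the response
formula is defined, and we bound $D(f_n)$ only through $\|f_n\|_{1;G,H}$.
Appendix B of \cite{ZHL} estimates this norm by applying
Assumption~\ref{as:resp}(i) pointwise. That assumption compares suprema, and we
cannot justify the step.
\end{remark}

\section{Examining the decay condition}\label{sec:cond}

We now verify Assumption~\ref{as:decay} for the usual models
(Section~\ref{sec:kalman}), and show that it cannot simply be dropped from
\eqref{eq:Z1} (Section~\ref{sec:counter}).

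\subsection{Nondegenerate noise and Langevin dynamics}\label{sec:kalman}

\begin{prop}\label{prop:kalman}
Let Assumption~\ref{as:erg} hold. Suppose there is a matrix $F$ such that
$b(x)-Fx$ lies in the range of $\sigma$ for all $x$, and
$(\sigma,F\sigma,\dots,F^{d-1}\sigma)$ has rank $d$. Then
Assumption~\ref{as:decay} holds.
\end{prop}

For nondegenerate noise take $F=0$. For Langevin dynamics with position $q$ and
momentum $p$, take $F(q,p)=(p,0)$. The proof is a coupling by change of measure
as in \cite{GW}, combined with ergodicity as in \cite[Section 3]{HM}.

\begin{proof}
By Kalman's rank criterion there is a control $u$, linear in $y-x$, that steers
$\dot z=Fz+\sigma u$ from $z_0=y-x$ to $z_1=0$, with
$\|u_t\|+\|z_t\|\le C\|y-x\|$. Let $X$ start at $x$. Then $X+z$ solves
\eqref{eq:X} from $y$ with $W$ replaced by $W+\int\varphi\td t$, where
\[
\sigma\varphi=\sigma u+b(X)+Fz-b(X+z),\qquad\|\varphi\|\le C\|y-x\| .
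\]
Girsanov's theorem gives $P_1g(y)=\E^x[Zg(X_1)]$, with a density $Z$ satisfying
$\E(Z-1)^2\le e^{C\|y-x\|^2}-1$. Hence $|\nabla P_1g|\le C(P_1g^2)^{1/2}$ for
$g$ of polynomial growth.

Now let $g$ be $1$-Lipschitz with $g(0)=0$. For $t\ge1$, apply this bound to
$P_{t-1}g-\pi(g)$. Theorem~\ref{th:erg} and Lemma~\ref{lem:path} give
$|\nabla P_tg|\le Ce^{-ct}(P_1V^2)^{1/2}\le Ce^{-ct}V$. For $t\le1$ use
\eqref{eq:slope}.
\end{proof}

\subsection{A counterexample with degenerate noise}\label{sec:counter}

In \cite{ZHL}, the bound \eqref{eq:Z1} is asserted without
Assumption~\ref{as:decay}, by appeal to \cite[Corollary 3.4]{RS}. That corollary
needs a small one-step error for all measurable $|f|\le V$, whereas
\cite[Lemma 3.1]{ZHL} provides it only for $f\in\Gl$. The next result shows
that this gap cannot be filled.

\begin{prop}\label{prop:counter}
For every $\theta>0$ there is a smooth system with $d=2$, $m=1$ and
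$V=1+\|x\|^2$, satisfying Assumptions~\ref{as:erg} and~\ref{as:learn}, such
that the observable $f(u,v)=v$ obeys
\[
\liminf_{t\to\infty}\big(P^\epsilon_tf(0)-\pi(f)\big)\ge\epsilon^\theta
\]
along a sequence $\epsilon\to0$.
\end{prop}

This $V$ satisfies \cite[Assumption 2.4]{ZHL} in full, and $f\in\mathcal G_1$.
Any $\theta<1$ therefore contradicts the first inequality of
\cite[Proposition 3.1]{ZHL}. The mechanism is a rare excursion during which $v$
receives no forcing, is first contracted, and is then expanded.

\begin{proof}
\emph{The system.} Take $a_1=1$, $d_1=3$ and any allowed $\delta_*,\zeta$.
Choose $r$ so that the disk $S$ lies in the strip $O=\{|u|<r\}$. Choose
$\alpha,\beta\in C_c^\infty(\R)$, bounded by $1$ in absolute value and
supported in $(-\infty,r+1)$ and $(r+1,\infty)$ respectively, with
\[
\alpha(u)=\frac{u}{2r}\text{ on }[-r,r],\qquad
\beta=-1\text{ on }[r+2,r+4],\qquad \beta=1\text{ on }[r+5,r+7].
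\]
Let $\chi$ be smooth, odd and constant on $[1,\infty)$, with $0\le\chi'\le1$
and $\chi(z)=z$ for $|z|\le1/2$. For $\Lambda>2$ set
\[
g(u,v)=-v+\alpha(u)+\beta(u)\chi(\Lambda v),\qquad
b=(-u,g)^\top,\qquad\sigma=(1,0)^\top .
\]
Then $b$ is Lipschitz and $\OL V\le1-2u^2-2v^2+2|v|\le-V+3$.

Noise-free trajectories from $S$ stay in $O$, where $b$ is linear and stable,
and tend uniformly to the origin. The diffusion follows them closely when $W$
stays small. This gives the first property in Assumption~\ref{as:erg}(iii).

For the second, we use H\"ormander's theorem \cite[Theorem 1.1]{Ho} in the
standard way: an operator $\sum_iZ_i^2+Z_0+a$ with smooth coefficients is
hypoelliptic if the vector fields and their iterated brackets span at every
point. The two Kolmogorov equations show that
$\OL_x+\OL_y^*-2\partial_t$ annihilates the distribution
$\mathrm dt\td x\,P_t(x,\mathrm dy)$ on $(0,\infty)\times O\times O$. The
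spanning condition holds there, because
$[\partial_u,b\cdot\nabla]=-\partial_u+(2r)^{-1}\partial_v$ in $O$. So this
distribution is a smooth function. By weak continuity of $P_t(x,\cdot)$ in
$(t,x)$, it is a density on $O$ for every $t>0$ and $x\in O$.

\emph{The perturbation.} The coefficients
\[
\sigma_\epsilon=\sqrt{1+\epsilon}\,\sigma,\qquad
b_\epsilon(u,v)=\big(-u,\ g(u/\sqrt{1+\epsilon},v)+\epsilon\big)^\top
\]
satisfy Assumption~\ref{as:learn}. Started at the origin with the same noise,
the two processes are $(u,v)$ and $(\sqrt{1+\epsilon}\,u,v^\epsilon)$. Here $u$
is an Ornstein--Uhlenbeck process and
\[
\dot v=g(u,v),\qquad\dot v^\epsilon=g(u,v^\epsilon)+\epsilon .
\]
By scalar comparison, $|v|\le1$ and $z=v^\epsilon-v\ge0$ at all times.

\emph{The excursion.} Let $T$ be a large integer, $\epsilon=e^{-(\Lambda-1)T}$
and $t\ge2T+2$. On $[t-2T-1,t]$ consider the curve that rests at $r+3$ for time
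$T$, moves linearly to $r+6$ in unit time, and rests there for time $T$. Let
$\mathcal E$ be the event that $u$ stays within $1$ of this curve.

At time $t-2T-1$, the Gaussian variable $u$ is within $1/2$ of the curve with
probability at least $c$. From such a position, it stays within $1$ for a unit
of time and ends within $1/2$ with probability at least some $p\in(0,1)$,
because the initial offset decays and Wiener measure has full support. Thus
$\mathbb P(\mathcal E)\ge cp^{2T+1}$, with $c,p$ independent of $\Lambda,T,t$.

On $\mathcal E$ we have $\alpha(u)=0$. During the first rest,
$\dot v=-v-\chi(\Lambda v)$. So $|v|$ is at most $1/(2\Lambda)$ after time
$\log(2\Lambda)$, and then decays at rate $\Lambda+1$. During the remaining
time $T+1$ it grows at rate at most $\Lambda-1$. Throughout the second rest,
therefore, $|v|\le C_\Lambda e^{-2T}\le1/(4\Lambda)$. During that rest,
$\dot z=(\Lambda-1)z+\epsilon$ whenever $z\le1/(4\Lambda)$. Hence
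\[
z_t\ge\min\Big\{\frac1{4\Lambda},\
\epsilon\,\frac{e^{(\Lambda-1)T}-1}{\Lambda-1}\Big\}=\frac1{4\Lambda}
\qquad\text{on }\mathcal E .
\]
Since $z_t\ge0$ everywhere,
\[
P_t^\epsilon f(0)-P_tf(0)=\E z_t
\ge\frac{cp}{4\Lambda}\,\epsilon^{2\log(1/p)/(\Lambda-1)} .
\]
Choose $\Lambda$ so that this exponent is less than $\theta$, and then take $T$
large. The claim follows because $P_tf(0)\to\pi(f)$.
\end{proof}

\section{Summary}\label{sec:sum}

With additive noise, the Lyapunov condition yields a pathwise confinement bound
that survives both learning and discretization. This bound turns local decay of
gradients into a global weighted estimate. A telescoping sum then controls the
one-point and two-point statistics together. Without the decay condition the
one-point error is still bounded by a power of $\epsilon$, but the exponent can
be arbitrarily small. We leave open whether the centered two-point bound holds
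without the growth condition \eqref{eq:growth}.

\appendix

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

\emph{Aligning the noise.} We need a known bound of Procrustes type
(cf.\ \cite{Tu}), which we prove directly. Let $J$ be a left inverse of
$\sigma$, and let
$\Delta=\sigma_\epsilon\sigma_\epsilon^\top-\sigma\sigma^\top$. By the polar
decomposition, we can choose the orthogonal factor so that
$\Sigma=J\sigma_\epsilon$ is symmetric and positive semidefinite. Then
$\Sigma^2=I+J\Delta J^\top$, so $\|\Sigma-I\|\le\|\Sigma^2-I\|\le C\epsilon$.
Also
$\sigma_\epsilon\Sigma=\sigma_\epsilon\sigma_\epsilon^\top J^\top
=\sigma+\Delta J^\top$. Therefore
\[
\|\sigma_\epsilon-\sigma\|=\|\sigma_\epsilon(I-\Sigma)+\Delta J^\top\|
\le C\epsilon .
\]

\emph{The first bound.} Put
\[
M_t=1+\sup_{s\le t}\|W_s\|+h^{-1/2}\int_0^t\|W_s-W_{\us}\|\td s ,
\]
omitting the last term if $h=0$. Brownian scaling and the triangle inequality
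give $\|M_t\|_{\psi_2}\le C(1+t)$. By Gronwall's inequality,
\begin{equation}\label{eq:gron}
\sup_{s\le t}\|Y_s\|\le Ce^{Ct}(\|x\|+M_t).
\end{equation}
Moreover,
\[
\|b_\epsilon(Y_{\us})-b(X_s)\|\le L\|Y_s-X_s\|
+C(\epsilon+h)(1+\|Y_{\us}\|)+C\|W_s-W_{\us}\| .
\]
Subtract \eqref{eq:X} from \eqref{eq:Y} and apply Gronwall's inequality again:
\begin{equation}\label{eq:diff}
\|Y_t-X_t\|\le C\kappa e^{Ct}(\|x\|+M_t).
\end{equation}
This is the first bound, with $\xi=M_t/(1+t)$.

\emph{The second bound.} Let $X'$ solve \eqref{eq:X} from $x$ with an
independent Brownian motion $W'$. Then
$\|X_t-X_t'\|\le Ce^{Lt}\sup_{s\le t}\|W_s-W_s'\|$. Averaging over $W'$, and
using \eqref{eq:dynkin} with Jensen's inequality, we obtain
\[
\|X_t\|\le\E\|X'_t\|+Ce^{Ct}M_t\le C_2e^{-ct}\|x\|+Ce^{Ct}M_t .
\]
Fix $T_0\ge1$ with $C_2e^{-cT_0}\le1/4$, and an admissible $T\in[T_0,T_0+1]$.
For small $\kappa$, \eqref{eq:diff} now gives
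$\|Y_T\|\le\frac12\|x\|+CM_T$. Iterate this over blocks of length $T$, and use
\eqref{eq:gron} on the last incomplete block. For $kT\le t<(k+1)T$ the result is
\[
\|Y_t\|\le C2^{-k}\|x\|+C\sum_{j=0}^{k}2^{j-k}M^{(j)},
\]
where $M^{(j)}$ is $M_T$ formed from the increments of $W$ after time $jT$. The
sum has bounded $\psi_2$-norm. Adding it to $M_t/(1+t)$ gives one $\xi$ for
both bounds. \qed

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

By Lemma~\ref{lem:gap}, Proposition~\ref{prop:key} applies with
$\kappa=\epsilon$. The statistics are finite by \eqref{eq:inv}, since
$|P_tA|,|P_t^\epsilon A|\le CV$. Write
\[
k_n^\epsilon-k_n=\pi^\epsilon\big(B\,(P^\epsilon_{n\delta}A-P_{n\delta}A)\big)
+\pi^\epsilon(f_n)-\pi(f_n).
\]
As $[A]\le C$, the first term is at most $C\epsilon\,\pi^\epsilon(|B|w^N)$ in
absolute value by \eqref{eq:key}. The Cauchy--Schwarz inequality and
\eqref{eq:inv} give \eqref{eq:two}.

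(i) By the product rule and \eqref{eq:growth},
\begin{equation}\label{eq:prod}
|\nabla f_n|\le\frac{GH}{V}\,\|B\|_{1;G/V,H/V}\|P_{n\delta}A\|_{1;G,H}
\le Cw^{1/2}\|B\|_{1;G/V,H/V}\|P_{n\delta}A\|_{1;G,H}.
\end{equation}
Assumption~\ref{as:resp}(i) and $G\ge V$ bound the last factor by
$\lambda^n\|A-\pi(A)\|_{1;V,VH/G}+|\pi(A)|$. Now apply \eqref{eq:keyinv} to
$f_n$.

(ii) We follow the computation in \cite[Theorem 2.3]{HM}. The series
$\phi=\sum_{j\ge0}(P_{j\delta}f-\pi(f))$ converges in $C^1_{G,H}$, has norm at
most $C(1-\lambda)^{-1}\|f\|_{1;G,H}$, and solves
$\phi-P_\delta\phi=f-\pi(f)$. By the invariance of $\pi^\epsilon$,
\[
\pi^\epsilon(f)-\pi(f)=\pi^\epsilon\big((P_\delta^\epsilon-P_\delta)\phi\big)
=\epsilon\,\pi^\epsilon(\partial P\phi)+o(\epsilon).
\]
By \eqref{eq:keyinv}, $\pi^\epsilon\to\pi$ on $C_c^\infty$. Since
$\pi^\epsilon(U)$ is bounded, the convergence extends to $C_U$. This proves
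\eqref{eq:D} and the bound on $D$.

Under the hypotheses of (i), $f_n$ is $C^1$ and $|\nabla f_n|=O(w^{1/2})$ by
\eqref{eq:prod}. Cutting off and mollifying therefore approximates $f_n$ by
$C_c^\infty$ functions in the seminorm $[\,\cdot\,]$. By \eqref{eq:keyinv}, the
functionals $\epsilon^{-1}(\pi^\epsilon-\pi)$ are uniformly bounded in this
seminorm. Their convergence on $C_c^\infty$ thus extends to $f_n$. \qed

\end{document}
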